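\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\primal}{\mathcal{P}}
\newcommand{\dual}{\mathcal{D}}
\newcommand{\sym}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[Optimal size of reductions from SDP to games]{On the optimal size of
algebraic reductions from semidefinite programming to semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Extending constructions of Dantzig and von Stengel, Elliott, Ickstadt,
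Theobald and Tsigaridas (2026) reduced a semidefinite program with
$n\times n$ matrices and $m$ inequalities, under a constraint qualification,
to a zero-sum semidefinite game whose strategy matrices have orders $n+m+2$
and $n+m+1$.

We determine how small such a game can be. We consider reductions given by a
finite algebraic computation tree, in which only the constants may depend on
the bitsize of the data and which must be correct for every choice of
equilibria. If such a reduction decides the existence of strongly optimal
solutions with one game of orders $d_1,d_2$ and $r$ order comparisons, then
$d_1+d_2+r\ge n+m+2$. The truncated Lagrangian game attains this bound, and
under the constraint qualification two more strategies per player also yield
strictly unbounded directions. The lower bound allows rational functions of
any degree, and it extends to adaptive sequences of real or complex games
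with any number of players, zero-sum or not. For $n\le m\le n^2$, randomized
reductions to zero-sum games that compute a solution with constant
probability still need size $\Omega(n+m)$. The main step is to express a
weighted count of equilibria by signs of polynomials, with a controlled power
of two as denominator. This extends Rabin's bound on simultaneous positivity
to computations with an equilibrium oracle.
\end{abstract}

\maketitle

\section{Introduction}

Linear programs (LPs) and zero-sum matrix games can be reduced to each other.
For an LP with $n$ nonnegative variables and $m$ inequalities, Dantzig
\cite{dantzig} wrote down a game with $n+m+1$ pure strategies per player,
which leaves one degenerate case undecided. Complete reductions are due to
Adler \cite{adler}, Brooks and Reny \cite{brooks-reny}, von Stengel
\cite{vonstengel} and, most recently, Adler and von Stengel \cite{avs}. The
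single-game reductions in the last three works use a sufficiently large
constant $M$, and they give each player at least $n+m+1$ strategies.

In the semidefinite games of Ickstadt, Theobald and Tsigaridas \cite{itt},
density matrices take the place of probability vectors. Elliott, Ickstadt,
Theobald and Tsigaridas \cite{eitt} carried von Stengel's construction over
to this setting. To a semidefinite program (SDP) with $n\times n$ matrices
and $m$ inequalities they attach a game $G_M$ with strategy matrices of
orders $n+m+2$ and $n+m+1$. It decides whether strongly optimal primal and
dual solutions exist and finds them if they do. If one of the two programs
has a strictly unbounded direction, it gives an infeasibility certificate.

There is reason to hope for a much smaller game. The game $G_M$ stores the
$m$ dual variables on a diagonal, although a density matrix of order $d$ has
about $d^2/2$ coordinates. The Euclidean ball in $\R^m$, for instance, is a
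linear image of a spectrahedron of order about $2\sqrt m$, see \cite{li-shu}.
Counting dimensions therefore leaves room for a game of order $O(n+\sqrt m)$.
One could also try payoffs that are nonlinear in the data, several games in
succession, or games that are not zero-sum.

We show that these devices together save only a factor of two. Our model,
given in Definition~\ref{de:reduction}, is a finite computation tree with
free arithmetic, free tests for equality, and calls to an oracle that returns
an arbitrary equilibrium of a semidefinite game. As with $M$, the constants
of the tree may depend on the bitsize of the input, while the tree itself may
not. A game whose players have orders $d_1,\dots,d_k$ is charged
$\sum_i(d_i-1)$. An order comparison is a special case and is charged one.
By Theorem~\ref{th:lower}, deciding the existence of strongly optimal
solutions costs at least $n+m$, even for diagonal integer data that satisfy
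the constraint qualification of \cite{eitt}. The bound therefore applies to
reductions of LPs as well. The game $G_M$ costs $2(n+m)+1$.

The same method shows that computing optimal solutions costs at least $n+m-2$
when both programs are promised to be strictly feasible, and that solving
$a\times b$ matrix games costs at least $a+b-2$ (Corollary~\ref{co:search}).
In this model, quantum strategies thus do not compress matrix games at all.
For zero-sum games and $n\le m\le n^2$, a linear lower bound on the cost of
computing a solution also holds for randomized reductions with constant
success probability (Theorem~\ref{th:random}). In all these statements the
bitsize of the hard instances depends on the tree. Some dependence is
unavoidable (Example~\ref{ex:interpolation}), and we do not estimate it.

The bound $n+m$ is exact. It is attained by the classical Lagrangian,
truncated to a game of orders $m+1$ and $n+1$ (Theorem~\ref{th:bounded}).
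That game need not produce infeasibility certificates. In
Theorem~\ref{th:full} we add two strategies per player and recover the full
equivalence of \cite{eitt}, under the same constraint qualification and for
sufficiently large $M$. The directions we obtain are strict, so they certify
unboundedness of one program in addition to infeasibility of the other.
Unlike $G_M$, these two games need not have value zero in the solvable case.

The closest earlier lower bound known to us is Rabin's theorem \cite{rabin},
see also \cite{mpr}. It says that testing $N$ numbers for simultaneous
positivity takes $N$ comparisons, even if arbitrary polynomials may be
compared. Theorem~\ref{th:rabin} extends this to equilibrium oracles, whose
answers are multivalued and may be algebraic functions of high degree. A
related fact from the theory of lifts is that an $N$-dimensional polytope is
not a linear image of a spectrahedron of order less than $N+1$ \cite{grt}.
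That bound concerns linear descriptions of a whole set. It does not apply to
reductions that are nonlinear in the data or that output a single solution.

Our proof uses sums of signs of polynomials, which are the algebraically
constructible functions of McCrory and Parusi\'nski \cite{mp} by a theorem of
Parusi\'nski and Szafraniec \cite{ps}. The closure properties in
Lemma~\ref{le:closure} belong to that theory, and Lemma~\ref{le:divisible} is
a discrete form of the easy half of the fan criterion \cite{bonnard}; see the
survey \cite{mp-survey}. We include short proofs of both. The new ingredient
is Theorem~\ref{th:weights}. It puts integer weights of odd sum on the
equilibria of a game of cost $c$, so that $2^c$ times the weight is a sum of
signs. The parity comes from a logarithmic perturbation, an idea used by
Harsanyi \cite{harsanyi} for finite games.

\medskip

Section~\ref{se:prelim} fixes the notation and the model. The lower bounds
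are proved in Section~\ref{se:lower} and the upper bounds in
Section~\ref{se:upper}. Section~\ref{se:examples} illustrates the role of the
hypotheses, and Section~\ref{se:outlook} lists open questions.

\section{Preliminaries}\label{se:prelim}

Throughout, $n,m\ge1$ and $[n]=\{1,\dots,n\}$. We write $\sym_n$ for the real
symmetric matrices of order $n$, $\langle A,B\rangle=\tr(AB)$ for the inner
product, and $\ones$ for a vector of ones.

\subsection{Semidefinite programming}

The data $A_1,\dots,A_m,C\in\sym_n$ and $b\in\R^m$ define the pair
\begin{align*}
\primal&:\ \inf\{\langle C,X\rangle:\ \langle A_i,X\rangle\ge b_i
  \text{ for } i\in[m],\ X\succeq0\},\\
\dual&:\ \sup\{b^Ty:\ \textstyle\sum_i y_iA_i\preceq C,\ y\ge0\}.
\end{align*}
We use the terminology of \cite{eitt}. Feasible points $X$ and $y$ are
\emph{strongly optimal} if $\langle C,X\rangle=b^Ty$. A \emph{strictly
unbounded direction} for $\primal$ is a matrix $W\succeq0$ with
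$\langle A_i,W\rangle>0$ for all $i$ and $\langle C,W\rangle<0$. For $\dual$
it is a vector $z\ge0$ with $\sum_i z_iA_i\prec0$ and $b^Tz>0$. The
\emph{constraint qualification} holds if there are strongly optimal
solutions, or a strictly unbounded direction for $\primal$, or one for
$\dual$. By weak duality these three cases exclude each other. The first case
occurs whenever both programs are strictly feasible.

The game $G_M$ of \cite{eitt} is formed with a \emph{solution bound} $M$. We
need two properties of this notion. Every sufficiently large number is a
solution bound. If strongly optimal solutions exist and $M$ is a solution
bound, then $\tr X^*+\ones^Ty^*+1\le M$ for some strongly optimal
$(X^*,y^*)$.

\subsection{Semidefinite games}

A \emph{format} specifies a number $k$ of players and, for each player $i$,
an order $d_i\ge1$ and a space $V_i$. This space consists either of the real
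symmetric or of the complex Hermitian matrices of order $d_i$. We identify
$V=V_1\times\dots\times V_k$ with a real coordinate space. A \emph{strategy}
of player $i$ is a positive semidefinite matrix $Z_i\in V_i$ of trace one.

A \emph{game} consists of multilinear payoff functions
$p_1,\dots,p_k:V\to\R$, and we denote the vector of their coefficients by
$g$. Thus
\[
p_i(Z)=\langle Z_i,G_i(g,Z)\rangle,
\]
where $G_i(g,Z)\in V_i$ is linear in $g$ and does not involve $Z_i$. An
\emph{equilibrium} is a tuple of strategies in which each $Z_i$ maximizes
$p_i$ when the others are fixed. A \emph{zero-sum game} has $k=2$ and
$p_2=-p_1$. The \emph{cost} of a format, and of each game of that format, is
\[
(d_1-1)+\dots+(d_k-1).
\]

\subsection{Reductions}

\begin{definition}\label{de:reduction}
A \emph{reduction} is a finite rooted tree in which every node has a list of
real variables. At the root these are the coordinates of the input and of a
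\emph{parameter vector} $\kappa$. There are three kinds of nodes.
\begin{enumerate}
\item A \emph{zero test} evaluates a real polynomial in the variables. It
passes to one of two children, according to whether the result is zero.
\item A \emph{call} has a fixed format and evaluates the payoff coefficients
$g$ as real polynomials in the variables. The coordinates of an equilibrium
of $g$ are appended to the variables, and the call passes to its only child.
\item A \emph{leaf} outputs a label, such as ``yes'' or ``no'', and a tuple
of rational functions of the variables.
\end{enumerate}
Each choice of equilibria at the calls determines a \emph{run}. The
\emph{cost} of the reduction is the largest sum of the costs of the calls on
a path from the root to a leaf.

A reduction \emph{solves a problem on integer data} if for each $\tau\in\N$
there is a $\kappa$ such that every run is correct on every admissible input
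with integer entries of absolute value at most $2^\tau$.
\end{definition}

The dimensions of the input are fixed, and there is no restriction on the
number of nodes or on the degrees. Divisions can be simulated by storing
numerators and denominators, since multiplying all payoffs by the square of a
common denominator preserves the equilibria. The value of a zero-sum game is
a polynomial in $g$ and an equilibrium, so it is available too. A reduction
that is correct on all real inputs is, in particular, correct on integer
data.

\begin{example}\label{ex:comparison}
Let $f\ne0$. In the zero-sum game of orders $2$ and $1$ with
$p_1(Z)=f\,(Z_1)_{11}Z_2$, an equilibrium has $(Z_1)_{11}=1$ if $f>0$ and
$(Z_1)_{11}=0$ if $f<0$. An order comparison therefore costs one. Comparisons
must carry a charge, since otherwise quantifier elimination would decide our
problem without any game.
\end{example}

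The bounded case of \cite{eitt} is a reduction with $\kappa=M$, one call of
cost $2(n+m)+1$, and a zero test on the value. For each $\tau$ there are
finitely many inputs, so they have a common solution bound.

\subsection{Sums of signs}

Let $\Sigma$ denote the class of functions of the form
$\sgn f_1+\dots+\sgn f_l$, where the $f_j$ are real polynomials and
$\sgn0=0$. The class is closed under sums, differences, products and
polynomial substitutions. Write $[\,\cdot\,]$ for the indicator of a
condition. Then
\begin{equation}\label{eq:indicators}
[f=0]=1-\sgn f^2,\qquad 2\,[f>0]=\sgn f+\sgn f^2 .
\end{equation}
By the first identity, a member of $\Sigma$ may be defined by cases according
to the vanishing of finitely many polynomials. By the second, a strict
inequality can be imposed at the price of a factor two.

We use Hermite's theorem \cite[Section~4.3]{bpr}. Let $P,Q\in\R[z]$ with
$\deg P=h\ge1$. Form the matrix with entries
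$\sum_\zeta Q(\zeta)\zeta^{i+j}$ for $0\le i,j<h$, where $\zeta$ runs over
the complex roots of $P$ with multiplicity. Its signature is the sum of
$\sgn Q(\zeta)$ over the distinct real roots of $P$.

\begin{lemma}\label{le:closure}
\begin{enumerate}
\item If $\phi(w,t)$ lies in $\Sigma$ and $t$ is a single variable, then the
one-sided limits $\phi(w,0^\pm)$ exist, and the functions $\phi(w,0^+)$ and
$\frac12\big(\phi(w,0^+)-\phi(w,0^-)\big)$ lie in $\Sigma$.
\item If $\phi(w,z)$ lies in $\Sigma$, then there is a $\psi\in\Sigma$ with
$\psi(w)=\sum_z\phi(w,z)$ for all $w$ for which $\phi(w,\cdot)$ has finite
support.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume $\phi=\sgn\sum_j a_j(w)t^j$. The functions
$e_j=\sgn a_j\cdot\prod_{i<j}[a_i=0]$ lie in $\Sigma$, and
$\phi(w,0^\pm)=\sum_j(\pm1)^je_j(w)$. Half the difference of the two limits
is the sum of the $e_j$ with odd $j$.

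(2) Summing over one coordinate at a time, we may assume that $z$ is a single
variable. Write $\phi=\sum_j\sgn f_j(w,z)$. By distinguishing cases we may
assume that each $f_j(w,\cdot)$ is nonzero and of a fixed degree, after
discarding those that vanish identically. Let $P$ be their product. Away from
the roots of $P(w,\cdot)$ the function $\phi(w,\cdot)$ is locally constant,
and hence zero if its support is finite. If $P$ has degree zero in $z$, take
$\psi=0$. Otherwise take
\[
\psi(w)=\sum_j\ \sum_{z\in\R:\,P(w,z)=0}\sgn f_j(w,z).
\]
By Hermite's theorem each inner sum is the signature of a symmetric matrix.
After multiplication by an even power of the leading coefficient of $P$, the
entries of this matrix are polynomials in $w$.

It remains to show that such a signature lies in $\Sigma$. Let
$\sum_i c_i(w)\lambda^i$ be the characteristic polynomial, and distinguish
cases according to which $c_i$ vanish. All roots are real, so Descartes' rule
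gives the exact numbers of positive and of negative roots. Consecutive
nonzero coefficients $c_i,c_j$ contribute $-\sgn(c_ic_j)$ to the difference
of these numbers if $j-i$ is odd, and they contribute zero if $j-i$ is even.
\end{proof}

\section{Lower bounds for reductions to semidefinite games}\label{se:lower}

\begin{thm}[Lower bound]\label{th:lower}
Consider a reduction of cost less than $n+m$ that takes the data of a pair
$(\primal,\dual)$ as input and answers whether strongly optimal solutions
exist. Then there is a $\tau$ with the following property. For every
parameter vector $\kappa$, some run gives a wrong answer on a pair that
satisfies the constraint qualification and has diagonal matrices and integer
entries of absolute value at most $2^\tau$.
\end{thm}

In particular, a reduction that solves this problem on integer data with one
two-player game and $r$ comparisons satisfies $d_1+d_2+r\ge n+m+2$. The proof
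rests on the following description of the oracle.

\begin{thm}[Weights on equilibria]\label{th:weights}
For each format of cost $c$ there is a function $\nu(g,Z)$ with nonnegative
integer values that has the following properties.
\begin{enumerate}
\item For every game $g$, the support of $\nu(g,\cdot)$ is a finite set of
equilibria of $g$.
\item The sum $\sum_Z\nu(g,Z)$ is odd. It equals one if $g$ is zero-sum.
\item The function $2^c\nu$ lies in $\Sigma$.
\end{enumerate}
\end{thm}

No genericity is assumed here. This matters, because the games produced by a
reduction may all be degenerate.

\begin{proof}
The case $c=0$ is trivial, so let $c>0$. Let $U\subset V$ be the set of
tuples of positive definite strategies. Let $V_0\subset V$ be the space of
tuples of traceless matrices, and let $\pi:V\to V_0$ be the orthogonal
projection. The set $U$ is open and convex in a translate of $V_0$. Define
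\[
F_{g,\mu}:U\to V_0,\qquad
F_{g,\mu}(Z)=\pi\big((G_i(g,Z)+\mu Z_i^{-1})_{i\in[k]}\big).
\]

\emph{Step 1: regular fibers are odd.} Let $\mu>0$. If $Z$ approaches a
boundary point of $U$, then the least eigenvalue of some $Z_i$ tends to zero
while the largest stays at least $1/d_i$. Hence the traceless part of
$Z_i^{-1}$ tends to infinity. The $G_i$ stay bounded, so
$(\rho,Z)\mapsto F_{\rho g,\mu}(Z)$ is a proper map on $[0,1]\times U$.

The map $F_{0,\mu}$ is the gradient of $\mu\sum_i\log\det Z_i$ on $U$, and
this function has a negative definite Hessian. So $F_{0,\mu}$ is an injective
local diffeomorphism. Being proper, it is onto. The degree modulo two is
invariant under proper homotopies. Therefore the fiber of $F_{g,\mu}$ over
each regular value is finite and of odd cardinality.

If $g$ is zero-sum, then
$\sum_i\langle G_i(g,Z)-G_i(g,Z'),Z_i-Z_i'\rangle=0$. Strict concavity of
$\log\det$ then gives $\langle F_{g,\mu}(Z)-F_{g,\mu}(Z'),Z-Z'\rangle<0$ for
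$Z\ne Z'$. In this case each such fiber is a single point.

\emph{Step 2: one perturbation serves all games.} Fix coordinates
$\theta_1,\dots,\theta_h$ on $V_0$. The set of triples $(g,\mu,\theta)$ such
that $\mu>0$ and $\theta$ is a critical value of $F_{g,\mu}$ is
semialgebraic. Describe it by sign conditions on finitely many polynomials,
all of degree less than some integer $K\ge2$. For fixed $g$, its slice has
empty interior by Sard's theorem. Hence every point of the slice is a zero of
one of these polynomials that does not vanish identically in $(\mu,\theta)$.
Such a polynomial remains nonzero under the substitution
\[
\mu=t,\qquad \theta=\theta(t):=(t^K,t^{K^2},\dots,t^{K^h}),
\]
because distinct monomials become distinct powers of $t$. Thus, for every
$g$, the point $\theta(t)$ is a regular value of $F_{g,t}$ for all
sufficiently small $t>0$.

\emph{Step 3: the weights.} Put $E(g,t)=F_{g,t}^{-1}(\theta(t))$ for
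$t\in\R$. Fix $g$. By cylindrical decomposition, for small $t>0$ the set
$E(g,t)$ is traced out by continuous semialgebraic curves with disjoint
graphs. Their number $T(g)$ is odd by Steps 1 and 2, and it is one for a
zero-sum game. The curves are bounded and semialgebraic, so they converge as
$t\to0^+$. Let $\nu(g,Z)$ be the number of curves with limit $Z$. This
gives~(2).

Let $\Theta_i(t)\in V_i$ be the components of $\theta(t)$. For $t>0$, a point
$Z\in E(g,t)$ satisfies $G_i(g,Z)-\Theta_i(t)+tZ_i^{-1}=\lambda_iI$ with real
numbers $\lambda_i$. For every strategy $Y$ of player $i$ it follows that
\[
\langle Y,G_i(g,Z)-\Theta_i(t)\rangle\ \le\ \lambda_i
\ =\ \langle Z_i,G_i(g,Z)-\Theta_i(t)\rangle+td_i .
\]
Letting $t\to0^+$ shows that each limit is an equilibrium, which gives~(1).

\emph{Step 4: counting inequalities.} Let a symmetric or Hermitian matrix of
order $d$ have trace one and leading principal minors
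$\Delta_1,\dots,\Delta_d$. It is positive definite if and only if
\[
\Delta_1\Delta_{j-1}\Delta_j>0\qquad\text{for } j=2,\dots,d .
\]
Indeed, by Sylvester's criterion these conditions say that the matrix is
positive or negative definite, and the trace excludes the second possibility.
After clearing the denominators $\det Z_i$, membership in $E(g,t)$ is
therefore described by polynomial equations and by $\sum_i(d_i-1)=c$ strict
polynomial inequalities. By \eqref{eq:indicators}, the function
$2^c\,[Z\in E(g,t)]$ of $(g,t,Z)$ lies in $\Sigma$.

\emph{Step 5: passing to the limit.} By Lemma~\ref{le:closure}(2) there is a
$\psi\in\Sigma$ such that
\[
\psi(g,Z,r,t)=2^c\sum_{Z'\in E(g,t)}\sgn\big(r-\|Z'-Z\|^2\big)
\]
whenever $E(g,t)$ is finite. By Lemma~\ref{le:closure}(1), the function
$\psi_0(g,Z,r)=\psi(g,Z,r,0^+)$ lies in $\Sigma$. Fix $g$ and $Z$. If $r<0$,
every curve contributes $-1$ to the sum. If $r>0$ is small and $t\to0^+$, the
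curves with limit $Z$ contribute $1$ and the others contribute $-1$. Hence
\[
\psi_0(g,Z,0^+)=2^c\big(2\nu(g,Z)-T(g)\big),\qquad
\psi_0(g,Z,0^-)=-2^c\,T(g).
\]
Half the difference is $2^c\nu(g,Z)$, so Lemma~\ref{le:closure}(1)
gives~(3).
\end{proof}

Fix such a function $\nu$ for each format. The \emph{weight} of a run is the
product of the numbers $\nu(g,Z)$ over its calls. For given input and
parameter vector, only finitely many runs have nonzero weight.

\begin{lemma}\label{le:runs}
Consider a reduction of cost at most $c$. Let $\omega(x,\kappa)$ be the total
weight of the runs on input $x$ that answer ``yes''. Then
$2^c\omega\in\Sigma$. Moreover, the total weight of all runs on any input is
odd.
\end{lemma}

\begin{proof}
We prove both claims for all subtrees, starting from the leaves, where they
are clear. Let $w$ be the variables at the root of the subtree. At a zero
test we have $\omega=[f=0]\,\omega'+(1-[f=0])\,\omega''$, where $\omega'$ and
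$\omega''$ belong to the children, and both claims follow. At a call of cost
$c_0$ we have
\[
2^c\omega(w)=\sum_Z 2^{c_0}\nu(g(w),Z)\cdot2^{c-c_0}\omega'(w,Z).
\]
The summand lies in $\Sigma$ and has finite support in $Z$ for every $w$, so
Lemma~\ref{le:closure}(2) applies. The total weight is a sum of the numbers
$\nu(g(w),Z)$, each multiplied by an odd integer. It is odd by
Theorem~\ref{th:weights}(2).
\end{proof}

For $\sigma\in\{\pm1\}^N$ and $a\in[\tau]^N$ we write
$\sigma2^a=(\sigma_12^{a_1},\dots,\sigma_N2^{a_N})$. The next lemma is
uniform in $\kappa$. This is why large constants such as $M$ cannot help.

\begin{lemma}\label{le:divisible}
Let $\phi(x,\kappa)$ lie in $\Sigma$, where $x\in\R^N$. There is a constant
$B$ such that for all $\kappa$ and $\tau$, the congruence
\[
\sum_{\sigma\in\{\pm1\}^N}\phi(\sigma2^a,\kappa)\equiv0\pmod{2^N}
\]
fails for at most a fraction $B/\tau$ of the vectors $a\in[\tau]^N$.
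\end{lemma}

\begin{proof}
It suffices to treat $\phi=\sgn f$, where
$f=\sum_\alpha f_\alpha(\kappa)x^\alpha$ has $l\ge1$ terms. Fix $\kappa$.
Call $a$ exceptional if there are $\alpha\ne\beta$ with
$f_\alpha(\kappa)f_\beta(\kappa)\ne0$ and
\[
\Big|(\alpha-\beta)^Ta+\log_2|f_\alpha(\kappa)/f_\beta(\kappa)|\Big|
\le\log_2l .
\]
Given $\alpha$ and $\beta$, choose a coordinate in which they differ and fix
the other coordinates of $a$. At most $1+2\log_2l$ values of the chosen
coordinate satisfy the inequality. So the fraction of exceptional vectors is
at most $l^2(1+2\log_2l)/\tau$.

Let $a$ not be exceptional. If $f(\cdot,\kappa)=0$, the sum is zero.
Otherwise one term of $f$ has larger absolute value at $\sigma2^a$ than all
the others together, and it is the same term for all $\sigma$. If $\alpha$ is
its exponent, then
$\phi(\sigma2^a,\kappa)=\sgn f_\alpha(\kappa)\cdot\sigma^\alpha$. The sum of
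$\sigma^\alpha$ over all $\sigma$ is $0$ or $2^N$.
\end{proof}

\begin{thm}[Simultaneous positivity]\label{th:rabin}
Consider a reduction of cost $c<N$ that takes $x\in\R^N$ as input and answers
whether all coordinates are positive. There is a $\tau$ such that for every
$\kappa$, some run is wrong on some input $\sigma2^a$ with
$\sigma\in\{\pm1\}^N$ and $a\in[\tau]^N$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{le:divisible} to the function $2^c\omega$ of
Lemma~\ref{le:runs}, and take $\tau>B$. For every $\kappa$ there is an $a$
such that $2^N$ divides $2^c\sum_\sigma\omega(\sigma2^a,\kappa)$. Suppose
that all runs on these $2^N$ inputs are correct. Then
$\omega(\sigma2^a,\kappa)$ is odd for $\sigma=\ones$ and zero for all other
$\sigma$. Hence $2^N$ divides $2^c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For $x\in\R^{m+n}$ with nonzero coordinates, set
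\begin{equation}\label{eq:family}
A_i=x_iI_n\ \ (i\in[m]),\qquad b=\ones,\qquad
C=\diag(x_{m+1},\dots,x_{m+n}).
\end{equation}
If $x_i<0$ for some $i\le m$, then the unit vector $e_i$ is a strictly
unbounded direction for $\dual$. If $x_1,\dots,x_m>0$ and $x_{m+j}<0$, then
$e_je_j^T$ is a strictly unbounded direction for $\primal$. If all
coordinates are positive, then a large multiple of $I_n$ and a small positive
multiple of $\ones$ are strictly feasible for $\primal$ and $\dual$.

So the constraint qualification always holds, and strongly optimal solutions
exist exactly when all coordinates of $x$ are positive. Substitute
\eqref{eq:family} into the reduction and apply Theorem~\ref{th:rabin} with
$N=n+m$.
\end{proof}

Almost the same bound holds if solvability is promised in advance.

\begin{cor}\label{co:search}
\begin{enumerate}
\item A reduction that computes strongly optimal solutions on integer data,
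for all pairs in which both programs are strictly feasible, has cost at least
$n+m-2$.
\item A reduction that computes, on integer data, optimal mixed strategies
for both players of an $a\times b$ zero-sum matrix game has cost at least
$a+b-2$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) We may assume $n+m>2$. Let $x\in\R^{n+m-2}$ have nonzero coordinates, and
put $S=1+\sum_jx_j^2$. Define $u\in\R^m$ and $w\in\R^n$ by $u_1=w_1=S$, with
the positive numbers $S+x_j$ as the remaining entries. Set $A_i=u_iI_n$,
$b=\ones$ and $C=\diag(w)$. Both programs are strictly feasible.

An optimal $X$ is nonzero, and its diagonal is supported on the indices that
minimize $w$. An optimal $y$ is nonzero and supported on the indices that
minimize $u$. In both vectors, the index $1$ is either the only minimizer or
not a minimizer. Hence $X_{11}y_1\ne0$ if and only if all $x_j$ are positive.
Appending this zero test to the reduction does not change its cost. The data
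are integer polynomials in $x$, so Theorem~\ref{th:rabin} applies.

(2) Use the payoff matrix $(w_j-u_i)_{i\in[a],j\in[b]}$, where $u_1=w_1=0$
and the other entries of $u$ and $w$ are the coordinates of
$x\in\R^{a+b-2}$. The row player must minimize $u_i$, and the column player
must minimize $w_j$. The first row and the first column both have nonzero
probability exactly when all coordinates of $x$ are positive. Conclude as
in~(1).
\end{proof}

\subsection{Randomized reductions}

A \emph{randomized reduction} draws $\kappa$ from a probability distribution
that may depend on $\tau$. Since zero tests can read $\kappa$, this includes
a random choice among finitely many trees. The family \eqref{eq:family} is
easy for such reductions (Example~\ref{ex:parity}), so we need another one.

For a zero-sum game $g$, the function $\nu(g,\cdot)$ is the indicator of one
equilibrium. We let the oracle return this equilibrium. It depends only on
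the game, so the oracle has no other access to the random choices.

\begin{thm}[Lower bound, randomized case]\label{th:random}
Let $n,m\ge2$, $N=\min\{\lfloor m/2\rfloor,\binom n2\}$ and $0<\rho\le1$.
Consider a randomized reduction of cost $c$ that calls only zero-sum games,
with the oracle just described. Suppose that, for every $\tau$, it outputs an
optimal solution of $\primal$ with probability at least $\rho$ on each pair
that has strongly optimal solutions and integer entries of absolute value at
most $2^\tau$. Then $c\ge N-\log_2(1/\rho)$.
\end{thm}

If $n\le m\le n^2$, then $N\ge m/4\ge(n+m)/8$.

\begin{proof}
We may assume $c\le N$. Choose $N$ distinct positions $(i_j,l_j)$ above the
diagonal. Let $B_j\in\sym_n$ have ones in the positions $(i_j,l_j)$ and
$(l_j,i_j)$ and zeros elsewhere. For $x=\sigma2^a$ take $C=\sum_jx_jB_j$ and
the $2N$ constraints $\langle\pm B_j,X\rangle\ge-2$. Take $0\ge-1$ for each
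remaining constraint.

The matrix $nI_n-\sum_j\sigma_jB_j$ is feasible with objective value
$-2\sum_j|x_j|$. The dual attains the same value with the multipliers $|x_j|$
on the constraints $\langle\sigma_jB_j,X\rangle\ge-2$. So strongly optimal
solutions exist, and every optimal $X$ satisfies $X_{i_jl_j}=-\sigma_j$ for
all $j$.

For $\eta\in\{\pm1\}^N$, let $\omega_\eta(x,\kappa)$ be the indicator that
the output satisfies $X_{i_jl_j}=-\eta_j$ for all $j$. This event is
recognized by zero tests, and the run selected by the oracle is the only one
of nonzero weight. Its weight is one, so Lemma~\ref{le:runs} gives
$2^c\omega_\eta\in\Sigma$.

Apply Lemma~\ref{le:divisible} to these $2^N$ functions. There is a constant
$B$ such that, for each $\kappa$ and all but a fraction $B/\tau$ of the
vectors $a$, the size of every set
\[
\Omega_\eta=\{\sigma:\ \omega_\eta(\sigma2^a,\kappa)=1\}
\]
is divisible by $2^{N-c}$. These sets are disjoint, so at most $2^c$ of them
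are nonempty. A correct output on $\sigma2^a$ requires
$\sigma\in\Omega_\sigma$. Hence the output is correct for at most $2^c$ sign
vectors. Averaging over $\sigma$, $a$ and $\kappa$ gives
$\rho\le2^{c-N}+B/\tau$. Now let $\tau\to\infty$.
\end{proof}

\section{Reductions of optimal size}\label{se:upper}

The Lagrangian of the pair $(\primal,\dual)$ is
\[
L(X,y)=\langle C,X\rangle+b^Ty-\sum_iy_i\langle A_i,X\rangle .
\]
For $R>0$ we turn it into a zero-sum game $L_R(\primal,\dual)$ of orders
$m+1$ and $n+1$. Given strategies $Z_1$ and $Z_2$, let $y$ be $R$ times the
vector of the first $m$ diagonal entries of $Z_1$. Let $X$ be $R$ times the
leading $n\times n$ block of $Z_2$. The first player receives
\[
\tr(Z_1)\langle C,X\rangle+\tr(Z_2)\,b^Ty-\sum_iy_i\langle A_i,X\rangle .
\]
This payoff is bilinear in the strategies and linear in the data, and it
equals $L(X,y)$. The first player thus maximizes $L$ over all $y\ge0$ with
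$\ones^Ty\le R$. The second minimizes $L$ over all $X\succeq0$ with
$\tr X\le R$. We describe equilibria by $(X,y)$.

The next statement is a form of the standard saddle point characterization of
optimality. What matters here is that it needs only a zero test.

\begin{thm}[Optimal reduction, bounded case]\label{th:bounded}
An equilibrium $(X,y)$ of $L_R(\primal,\dual)$ is strongly optimal if and
only if $\langle C,X\rangle=b^Ty$. If there are strongly optimal solutions
with $\tr X^*<R$ and $\ones^Ty^*<R$, then every equilibrium is strongly
optimal.
\end{thm}

\begin{proof}
Let $v$ be the value of the game, and put
\[
\alpha=\max\{0,\max_i(b_i-\langle A_i,X\rangle)\},\qquad
\beta=\max\{0,\lambda_{\max}(\textstyle\sum_iy_iA_i-C)\}.
\]
Each player uses a best response, so
$v=\langle C,X\rangle+R\alpha=b^Ty-R\beta$. Hence $\langle C,X\rangle=b^Ty$
holds exactly when $\alpha=\beta=0$, that is, when both points are feasible.
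This proves the first claim.

Let $v^*=\langle C,X^*\rangle=b^Ty^*$. Feasibility of $y^*$ and $X^*$ gives
\begin{align*}
v^*&\le L(X,y^*)\le\langle C,X\rangle+\alpha\ones^Ty^*
   =v-(R-\ones^Ty^*)\alpha,\\
v^*&\ge L(X^*,y)\ge b^Ty-\beta\tr X^*=v+(R-\tr X^*)\beta .
\end{align*}
Both factors in parentheses are positive, so $\alpha=\beta=0$.
\end{proof}

Any solution bound can serve as $R$. In the unbounded case, an equilibrium of
$L_R$ need not contain an unbounded direction
(Example~\ref{ex:nodirection}). To obtain one, we tighten the constraints of
each program once its variable exceeds the size $M$. Define
\begin{align*}
\primal':\quad\inf\ &\langle C,X\rangle+Mt\\
\text{s.t.}\ \ &\langle A_i,X\rangle-s/M+t\ge b_i\quad(i\in[m]),\\
&\tr X/M-t\ge0,\quad s-\tr X\ge-M,\quad X\succeq0,\ \ s,t\ge0,\\[4pt]
\dual':\quad\sup\ &b^Ty-Mr\\
\text{s.t.}\ \ &\textstyle\sum_iy_iA_i+(q/M-r)I_n\preceq C,\\
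&r\le\ones^Ty/M,\quad \ones^Ty-q\le M,\quad y\ge0,\ \ q,r\ge0 .
\end{align*}
This is a primal-dual pair with $m+2$ inequalities, in which $X$, $s$ and $t$
are the diagonal blocks of a matrix of order $n+2$. The game
$H_M:=L_{M^2}(\primal',\dual')$ has orders $m+3$ and $n+3$.

\begin{thm}[Reduction with certificates]\label{th:full}
Let $(\primal,\dual)$ satisfy the constraint qualification. For all
sufficiently large $M$, every equilibrium $(X,s,t;\,y,q,r)$ of $H_M$ has the
following properties.
\begin{enumerate}
\item If strongly optimal solutions exist, then $(X,y)$ is strongly optimal.
\item If $\primal$ has a strictly unbounded direction, then $X$ is one.
Moreover, $\langle C,X\rangle\ne b^Ty$ and $q=0$.
\item If $\dual$ has a strictly unbounded direction, then $y$ is one.
Moreover, $\langle C,X\rangle\ne b^Ty$ and $q\ne0$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $R=M^2$ and let $v$ be the value of $H_M$. Its payoff can be written in
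the two forms
\begin{align}
&\langle C,X\rangle+Mt
 +\sum_iy_i\Big(b_i-\langle A_i,X\rangle+\frac sM-t\Big)\notag\\
&\qquad+q\Big(t-\frac{\tr X}M\Big)+r(\tr X-s-M)\label{eq:first}\\
={}&b^Ty-Mr
 +\Big\langle C-\sum_iy_iA_i-\Big(\frac qM-r\Big)I_n,\,X\Big\rangle\notag\\
&\qquad+s\Big(\frac{\ones^Ty}M-r\Big)+t(M+q-\ones^Ty).\label{eq:second}
\end{align}
The implicit constants below depend only on $(\primal,\dual)$.

(1) Let $(X^*,y^*)$ be strongly optimal, and let
$M>\max\{1,\tr X^*,\ones^Ty^*\}$. Then $(X^*,0,0)$ and $(y^*,0,0)$ are
strongly optimal for $(\primal',\dual')$. By Theorem~\ref{th:bounded}, so is
the equilibrium. The constraints $\ones^Ty-q\le M$ and $s-\tr X\ge-M$ are
slack at the starred points, so complementary slackness gives $t=r=0$. Hence
$X$ and $y$ are feasible for $\primal$ and $\dual$ and have equal objective
values.

(2) Choose $W\succeq0$ of trace one and $\gamma>0$ with
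$\langle A_i,W\rangle\ge\gamma$ for all $i$ and
$\langle C,W\rangle\le-\gamma$. The first player could deviate to $(0,0,0)$,
and the second to $(RW/3,\,2R/3,\,0)$. For large $M$, \eqref{eq:first}
therefore gives
\[
-\|C\|R\ \le\ \langle C,X\rangle+Mt\ \le\ v\ \le\
-\frac{\gamma R}3-\frac{\gamma R}4\ones^Ty-\frac M3q-\frac R3r ,
\]
where $\|C\|$ is the spectral norm. It follows that $\ones^Ty$ and $r$ are
$O(1)$ and that $q=O(M)$. In particular $\ones^Ty+q+r<R$. So $(X,s,t)$ is
feasible for $\primal'$, because otherwise the first player could gain by
raising a multiplier. The coefficient of $t$ in \eqref{eq:second} is
positive, and hence $t=0$.

The same chain gives $\langle C,X\rangle\le-\gamma R/3$, so
$\tr X\ge\gamma R/(3\|C\|)$. Feasibility for $\primal'$ now yields
\[
\langle A_i,X\rangle\ \ge\ b_i+\frac{\tr X-M}M\ \ge\
b_i+\frac{\gamma M}{3\|C\|}-1\ >\ 0 .
\]
Thus $X$ is a strictly unbounded direction. Since $b^Ty=O(1)$, we have
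$\langle C,X\rangle\ne b^Ty$. The coefficient of $q$ in \eqref{eq:first} is
negative, so $q=0$.

(3) Choose $z\ge0$ with $\ones^Tz=1$ and $\gamma>0$ with
$\sum_iz_iA_i\preceq-\gamma I_n$ and $b^Tz\ge\gamma$. The second player could
deviate to $(0,0,0)$, and the first to $(Rz/3,\,2R/3,\,0)$. For large $M$,
\eqref{eq:second} gives
\[
\|b\|_\infty R\ \ge\ b^Ty-Mr\ \ge\ v\ \ge\
\frac{\gamma R}3+\frac{\gamma R}4\tr X+\frac M3s+\frac R3t .
\]
Hence $\tr X$ and $t$ are $O(1)$, and $s=O(M)$. So $\tr X+s+t<R$, and as
before $(y,q,r)$ is feasible for $\dual'$. The coefficient of $r$ in
\eqref{eq:first} is negative, so $r=0$. Further, $b^Ty\ge\gamma R/3$, and
therefore
\[
q\ \ge\ \ones^Ty-M\ \ge\ \frac{\gamma M^2}{3\|b\|_\infty}-M\ >\ 0 .
\]
For large $M$ this implies $\sum_iy_iA_i\preceq C-(q/M)I_n\prec0$. Thus $y$
is a strictly unbounded direction. Finally, $\langle C,X\rangle=O(1)$ differs
from $b^Ty$.
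\end{proof}

Two zero tests distinguish the three cases. For each $\tau$ there are
finitely many inputs, so a common $R$ or $M$ exists for them. Together with
Theorem~\ref{th:lower}, this proves the following summary.

\begin{cor}[Optimal size]\label{co:summary}
Consider reductions on integer data in the sense of
Definition~\ref{de:reduction}.
\begin{enumerate}
\item The least cost of deciding whether strongly optimal solutions exist is
exactly $n+m$. It stays the same if the constraint qualification is promised,
and also if the solutions have to be output. It is attained by one zero-sum
game with $d_1+d_2=n+m+2$.
\item Under the constraint qualification, the least cost of returning either
strongly optimal solutions or an infeasibility certificate, labeled as such,
lies between $n+m$ and $n+m+4$.
\end{enumerate}
\end{cor}

\section{Examples}\label{se:examples}

The first example shows why $H_M$ has additional strategies.

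\begin{example}\label{ex:nodirection}
Minimize $-X_{22}$ over $X\in\sym_2$ subject to $X\succeq0$ and
$X_{11}-X_{22}\ge-1$. The matrix $\diag(2,1)$ is a strictly unbounded
direction. In $L_R$ with $R>1$, the second player minimizes
\[
-X_{22}+R\max\{0,\,X_{22}-X_{11}-1\}
\]
subject to $\tr X\le R$. Every minimizer has $X_{11}=(R-1)/2$ and
$X_{22}=(R+1)/2$. Thus $X_{11}-X_{22}=-1$, and $X$ is not an unbounded
direction, however large $R$ is.
\end{example}

The other two examples concern the hypotheses of the lower bounds.

\begin{example}\label{ex:interpolation}
Fix $\tau$. There are finitely many integer inputs bounded by $2^\tau$ that
have strongly optimal solutions. The product of the squared distances to
these inputs is a polynomial that vanishes exactly on them. A single zero
test therefore decides the problem for this $\tau$ at cost zero. So the
number $\tau$ in Theorem~\ref{th:lower} cannot be bounded in terms of $n$ and
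$m$ alone.
\end{example}

\begin{example}\label{ex:parity}
Let $x\in\R^N$ have nonzero coordinates. Choose a subset $S\subseteq[N]$
uniformly at random and test whether $\prod_{i\in S}x_i>0$. Random products
of this kind were used by Ting and Yao \cite{ting-yao}. The test always
succeeds if all coordinates are positive, and otherwise it succeeds with
probability $1/2$. With $c$ independent tests, a randomized reduction decides
the family \eqref{eq:family} at cost $c$ with error at most $2^{-c}$. This is
why Theorem~\ref{th:random} uses a family whose solutions reveal every sign.
\end{example}

\section{Outlook}\label{se:outlook}

Within the model of Definition~\ref{de:reduction}, the total order of the
game $G_M$ can be halved, up to an additive constant, and it cannot be
reduced further. Three questions remain open. First, $G_M$ has value zero
exactly when strongly optimal solutions exist. For a single zero-sum game
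with this extra property, we know only that the least total order lies
between $n+m+2$ and $2(n+m)+3$. Second, we do not know whether the additive
constant four in Corollary~\ref{co:summary}(2) can be removed. Third, if the
payoffs are required to be affine in the data and the recovery map is
restricted likewise, Example~\ref{ex:interpolation} no longer applies. It is
then natural to ask whether a linear lower bound already holds for data of
polynomial bitsize.

\end{document}
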